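\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\bf Systems of PDEs with Non-Monotone Interconnected Obstacles and Value-Dependent Switching Costs: the Sharp Lipschitz Condition for Bounded Uniformly Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
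\maketitle

\begin{abstract}
Hamad\`ene, Mnif and Neffati \cite{HMN} showed that a system of PDEs with interconnected obstacles needs no monotonicity in its drivers. We ask whether it needs any in its obstacles. We replace $u^j-g_{ij}$ by a nonlinear function $H_{ij}(t,x,u)\le u^j-g_{ij}$ whose increments are at most $a|\Delta u^j|+L\max_l|\Delta u^l|$. The diffusion may be degenerate, the data are bounded and uniformly continuous, and the cost of loops is bounded away from zero. With $m$ modes, we prove that there is a unique continuous viscosity solution of polynomial growth if $L(1+a+\dots+a^{m-2})<1$. For every other pair $(a,L)$, both existence and uniqueness can fail. In particular, switching costs may be $L$-Lipschitz functions of the values precisely when $(m-1)L<1$. We also find the exact condition for the associated reflected BSDEs with bounded non-Markovian data and switching costs bounded away from zero. It is much more restrictive: $a+L=1$ and $a>0$.
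\end{abstract}

\noindent\textbf{Keywords}: Interconnected obstacles; Viscosity solution; Multi-modes switching; Non free loop property; Reflected backward stochastic differential equations; Non-uniqueness.

\section{Introduction}

This paper deals with the viscosity solutions $u=(u^i)_{i\in\I}$, where $\I:=\{1,\dots,m\}$ and $m\ge2$, of the following system: for all $i\in\I$,
\begin{equation}\label{pde}
\begin{cases}
\min\Big\{u^i-\displaystyle\max_{j\ne i}H_{ij}(t,x,u)\ ;\ -\partial_tu^i-\mathcal Lu^i-f_i(t,x,u,\sigma^\top D_xu^i)\Big\}=0,\\
u^i(T,x)=h_i(x).
\end{cases}
\end{equation}
Here $\mathcal L\varphi=b^\top D_x\varphi+\frac12\mathrm{Tr}[\sigma\sigma^\top D^2_{xx}\varphi]$ is the generator of a possibly degenerate diffusion $X$.

The usual obstacles are $H_{ij}(t,x,y)=y^j-g_{ij}(t,x)$. They come from optimal switching, where $u^i$ is the price of a plant working in mode $i$ and $g_{ij}$ is the cost of converting it to mode $j$. Suppose now that this cost is indexed on the prices themselves, through a tax or a contractor's fee. The prices must then be the values of a switching problem whose costs $G_{ij}(t,x,u)$ are computed from those same prices. This gives \eqref{pde} with $H_{ij}=y^j-G_{ij}(t,x,y)$, and such an obstacle has no reason to be monotone in $y$.

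The probabilistic counterpart of \eqref{pde} is a system of reflected backward stochastic differential equations (RBSDEs), see \eqref{bsde} below. For the usual obstacles it was solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}, and the PDEs by Hamad\`ene and Morlais \cite{HM}, under monotonicity conditions on the drivers. These conditions were removed by Chassagneux, Elie and Kharroubi \cite{CEK} for the RBSDEs and by Hamad\`ene, Mnif and Neffati \cite{HMN} for the PDEs; see \cite{HMN2,HMN3} for non-local operators. The equations are however coupled twice, through the drivers and through the obstacles. The proofs in \cite{CEK,HMN} freeze the first coupling and use the monotonicity of the second. Our question is whether this remaining monotonicity is needed.

Nonlinear obstacles $H_{ij}(t,y^j)$ are considered in \cite{HZ,TZK,Kl}, and averages of several components in \cite{BCR}. They are all non-decreasing, and the uniqueness theorem of \cite{HZ} requires, among other things, a Lipschitz constant at most one. Oblique reflection without sign conditions has been treated under a contraction condition of Harrison--Reiman type \cite{HR,Ram}, and in convex domains \cite{CR}. The results of \cite{CNR,ACNR} on non-convex domains concern normal reflection. In \eqref{pde} the reflection is oblique, the domain is in general neither convex nor smooth, and the obstacle map is not a contraction.

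We assume that $H_{ij}(t,x,y)\le y^j-g_{ij}(t,x)$, where the $g_{ij}$ are non-negative and every loop costs at least some $\gamma>0$, and that
\begin{equation}\label{lip}
|H_{ij}(t,x,y)-H_{ij}(t,x,\bar y)|\le a\,|y^j-\bar y^j|+L\max_{l\in\I}|y^l-\bar y^l|
\end{equation}
with $a,L\ge0$. Letting $y^j\to-\infty$ shows that necessarily $a+L\ge1$. The usual obstacles correspond to $(a,L)=(1,0)$. Our main result, Theorem \ref{main}, states that for bounded uniformly continuous data, system \eqref{pde} and its RBSDEs have a unique solution as soon as
\begin{equation}\label{Lambda}
\Lambda:=L\,(1+a+\dots+a^{m-2})<1 .
\end{equation}
A contraction would need the whole series $L\sum_{n\ge0}a^n$ to be less than one. The non free loop property cuts this series after $m-1$ terms. Two cases deserve mention.
\begin{itemize}
\item[a)] If $H_{ij}$ depends on $y$ only through $y^j$, then $L=0$. Any Lipschitz constant is allowed and no monotonicity is required.
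\item[b)] If the costs $G_{ij}$ are $L$-Lipschitz in $y$ for the maximum norm, then $a=1$ and the condition is $(m-1)L<1$.
\end{itemize}
For every $(a,L)$ with $\Lambda\ge1$, existence and uniqueness can both fail (Proposition \ref{ex1}).

Our assumptions in $x$ are stronger than those of \cite{HMN}, which allows polynomial growth and loop costs that are only positive at each point. We do not treat unbounded data. Some strengthening is unavoidable: under the pointwise loop condition, uniqueness can fail for every $a>1$, even with increasing obstacles and bounded data (Proposition \ref{ex3}).

In \cite{HMN} the PDEs turn out to be well posed under the same Lipschitz conditions as the general RBSDEs. For nonlinear obstacles this is no longer so. With bounded non-Markovian data and costs bounded away from zero, the RBSDEs are always uniquely solvable if and only if $a+L=1$ and $a>0$ (Theorem \ref{nonmarkov}). Even in case b), if $m\ge3$ and $L>0$ is arbitrarily small, one jump in the terminal function can produce a continuum of solutions (Proposition \ref{ex2}). Consequently no $L^2$ stability estimate is available, and our proof has to show that continuity is not lost as time runs backward.

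Section 2 contains the assumptions. In Section 3 we prove that a solution of the RBSDEs which is close to a constant in mean was close to it pointwise shortly before. In Section 4 we combine this with a local contraction and a selection of time scales to obtain the main result. Section 5 gives the counterexamples, and Section 6 treats the non-Markovian case.

\section{Preliminaries and notations}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\F_s)$, and write $\E_s:=\E[\,\cdot\,|\F_s]$. On $\R^m$ we always use the norm $|y|:=\max_i|y^i|$. We denote by:
\begin{itemize}
\item[a)] $\mathcal S^2$ the set of continuous adapted real processes $Y$ with $\E[\sup_s|Y_s|^2]<\infty$, and $\mathcal A^2$ the subset of those which are non-decreasing and start from $0$;
\item[b)] $\mathcal H^2$ the set of progressively measurable $\R^d$-valued processes $Z$ with $\E\int|Z_s|^2ds<\infty$;
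\item[c)] $\mathcal Q$ the set of probabilities whose density is the stochastic exponential of $\int\mu\,dB$ for some progressively measurable $\mu$ with $|\mu|\le C_0$, where $C_0$ is the constant of (H1) below.
\end{itemize}
These densities are bounded in every $L^p$, $p<\infty$, and $\E^{\Q}_s|\zeta|\le C(\E_s|\zeta|^2)^{1/2}$ for $\Q\in\mathcal Q$.

The functions $b:[0,T]\times\R^k\to\R^k$ and $\sigma:[0,T]\times\R^k\to\R^{k\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$. The process $X^{t,x}$ equals $x$ on $[0,t]$ and solves $dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s$ on $[t,T]$. We fix $\alpha\in[0,1]$ such that
\[
|b(t,x)|+|\sigma(t,x)|\le Cw(x),\qquad w(x):=(1+|x|^2)^{\alpha/2}.
\]
A function of $(t,x)$, or of $x$, is called \emph{uniformly continuous} if its increments tend to $0$ uniformly as $|t-t'|+|x-x'|/w(x)\to0$. When $b$ and $\sigma$ are bounded one may take $\alpha=0$, which gives the ordinary notion. The choice $\alpha=1$ is always possible.

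We need two facts on $X=X^{t,x}$. First, for $t\le s\le r\le T$,
\begin{equation}\label{X1}
\E_s\Big[\sup_{s\le v\le r}|X_v-X_s|^2\Big]\le C(r-s)\,w(X_s)^2 .
\end{equation}
Second, uniformly as $|t-t'|+|x-x'|/w(x)\to0$,
\begin{equation}\label{X2}
\sup_{s\le T}\frac{|X^{t,x}_s-X^{t',x'}_s|}{w(X^{t,x}_s)}\longrightarrow0\quad\text{in probability.}
\end{equation}
Indeed, Gronwall's lemma gives \eqref{X1} and $\E\sup_s|X^{t,x}_s-X^{t',x'}_s|^2\le C(|x-x'|^2+|t-t'|w(x)^2)$. Moreover $\log w(X)$ is an It\^o process with bounded coefficients, so the variables $\sup_sw(x)/w(X^{t,x}_s)$ form a tight family.

We set $H_i:=\max_{j\ne i}H_{ij}$. A \emph{loop} is a sequence $i_1,\dots,i_l,i_{l+1}=i_1$ with $l\ge2$ and $i_1,\dots,i_l$ distinct. Our assumptions are the following, for all $i\ne j$.
\begin{itemize}
\item[\textbf{(H1)}] (i) $f_i(t,x,y,z)$ is uniformly continuous in $(t,x)$, uniformly for $z\in\R^d$ and $y$ in bounded sets.

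(ii) $|f_i(t,x,0,0)|\le C_0$ and $|f_i(t,x,y,z)-f_i(t,x,\bar y,\bar z)|\le C_0(|y-\bar y|+|z-\bar z|)$.
\item[\textbf{(H2)}] (i) $H_{ij}(t,x,y)$ and the functions $g_{ij}(t,x)$ below are uniformly continuous in $(t,x)$, uniformly for $y$ in bounded sets.

(ii) $H_{ij}(\cdot,\cdot,0)$ is bounded and \eqref{lip} holds.

(iii) $H_{ij}(t,x,y)\le y^j-g_{ij}(t,x)$, where the $g_{ij}$ are bounded and non-negative, and there is $\gamma>0$ such that $\sum_{n=1}^lg_{i_ni_{n+1}}(t,x)\ge\gamma$ for every loop and every $(t,x)$.
\item[\textbf{(H3)}] $h=(h_i)_{i\in\I}$ is bounded and uniformly continuous, and $h_i(x)\ge H_i(T,x,h(x))$.
\item[\textbf{(H4)}] Condition \eqref{Lambda} holds.
\end{itemize}

\begin{definition}
A continuous function $u:[0,T]\times\R^k\to\R^m$ with $u(T,\cdot)=h$ is a viscosity solution of \eqref{pde} if the following holds. Whenever $i\in\I$, $\varphi\in C^{1,2}$, and $u^i-\varphi$ has a local minimum (resp.\ maximum) at $(t,x)\in(0,T)\times\R^k$, we have at this point
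\[
\min\big\{u^i-H_i(t,x,u)\ ;\ -\partial_t\varphi-\mathcal L\varphi-f_i(t,x,u,\sigma^\top D_x\varphi)\big\}\ge0\quad(\text{resp.}\le0).
\]
\end{definition}

\section{The associated system of reflected BSDEs}

By \emph{random data} we mean progressively measurable drivers $f_i(s,y,z)$, adapted $H_{ij}(s,y)$ and $g_{ij}(s)$ which are continuous in $s$, and a bounded $\F_T$-measurable $\xi$ with $\xi^i\ge H_i(T,\xi)$. They are required to satisfy (H1)-(ii) and (H2)-(ii),(iii), with $\omega$ in place of $x$. We look for $(Y^i,Z^i,K^i)\in\mathcal S^2\times\mathcal H^2\times\mathcal A^2$, $i\in\I$, such that for $s\in[t,T]$,
\begin{equation}\label{bsde}
\begin{cases}
Y^i_s=\xi^i+\int_s^Tf_i(v,Y_v,Z^i_v)dv+K^i_T-K^i_s-\int_s^TZ^i_vdB_v,\\[1mm]
Y^i_s\ge H_i(s,Y_s)\quad\text{and}\quad\int_t^T\big(Y^i_v-H_i(v,Y_v)\big)dK^i_v=0 .
\end{cases}
\end{equation}
Since $Y$ determines $Z$ and $K$, we call $Y$ the solution. The \emph{system along} $X=X^{t,x}$ is the one with data $f_i(s,X_s,\cdot)$, $H_{ij}(s,X_s,\cdot)$, $g_{ij}(s,X_s)$ and $\xi=h(X_T)$.

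In contrast with \cite{CEK,HMN}, we freeze the unknown in the obstacles as well as in the drivers. Let $\Gamma\in(\mathcal S^2)^m$ be defined on $[t,r]$, with $\Gamma^i_r\ge H_i(r,\Gamma_r)$. The $i$-th component of $\Theta(\Gamma)$ is defined as the solution of the scalar RBSDE on $[t,r]$ with terminal value $\Gamma^i_r$, driver $f_i(s,\Gamma_s,z)$ and obstacle $H_i(s,\Gamma_s)$. It exists and is unique by \cite[Theorem 5.2]{EKPPQ}. The solutions of \eqref{bsde} are the fixed points of $\Theta$ which end at $\xi$. In the Markovian case, the scalar theory gives the following.

\begin{theorem}[see \cite{EKPPQ}, Section 8]\label{scalar}
Assume (H1) and (H2). Let $\varphi:[t_0,r]\times\R^k\to\R^m$ be continuous, of polynomial growth, and such that $\varphi^i(r,x)\ge H_i(r,x,\varphi(r,x))$. Then there is a continuous function $\T\varphi$ of polynomial growth such that
\[
\Theta\big(\varphi(\cdot,X^{t,x})\big)=(\T\varphi)(\cdot,X^{t,x})\ \text{ on }[t,r],\qquad(t,x)\in[t_0,r]\times\R^k .
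\]
Its $i$-th component is the only continuous viscosity solution of polynomial growth of the scalar obstacle problem with obstacle $H_i(t,x,\varphi(t,x))$, driver $f_i(t,x,\varphi(t,x),z)$ and terminal value $\varphi^i(r,\cdot)$.
\end{theorem}

Hence, for a continuous function $u$ of polynomial growth with $u(T,\cdot)=h$,
\begin{equation}\label{equiv}
u\text{ solves \eqref{pde}}\iff\T u=u\iff u(\cdot,X^{t,x})\text{ solves \eqref{bsde} along every }X^{t,x}.
\end{equation}

We next record two standard estimates.

\begin{lemma}\label{est}
Let $(Y,Z,K)$ solve a scalar RBSDE on $[t,r]$ with a continuous obstacle $S$ and a driver $F(s,z)$ which is $C_0$-Lipschitz in $z$. For $s\in[t,r]$ let $\tau:=\inf\{v\ge s:Y_v=S_v\}\wedge r$.

\noindent i) If $|Y|$ and $|F(\cdot,0)|$ are bounded by $M$, there is $C_1=C_1(M,C_0,T)$ such that $\E_s[K_r-K_s+\int_s^r|Z_v|^2dv]\le C_1$ and
\begin{equation}\label{sandwich}
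\E_s[Y_r]-C_1\sqrt{r-s}\le Y_s\le\E_s[Y_\tau]+C_1\sqrt{r-s}.
\end{equation}
ii) If $(\bar Y,\bar Z,\bar K)$ solves another such equation, with driver $\bar F$, then for some $\Q\in\mathcal Q$,
\[
Y_s-\bar Y_s\le\E^{\Q}_s\Big[Y_\tau-\bar Y_\tau+\int_s^\tau|F-\bar F|(v,Z_v)\,dv\Big].
\]
\end{lemma}

\begin{proof}
We have $de^{-Y}=e^{-Y}\{(F+\frac12|Z|^2)dv+dK-ZdB\}$ and $F\ge-M-C_0^2-\frac14|Z|^2$. This gives the first bound, hence $\E_s\int_s^r|F(v,Z_v)|dv\le C\sqrt{r-s}$. Since $K$ is non-decreasing and $K_\tau=K_s$, \eqref{sandwich} follows. For ii), subtract the equations on $[s,\tau]$, drop $\bar K$, write $\bar F(v,Z)-\bar F(v,\bar Z)=\mu\cdot(Z-\bar Z)$ with $|\mu|\le C_0$, and apply Girsanov's theorem.
\end{proof}

Let $R_T$ be a bound for $|\xi|$; in the Markovian case $R_T:=\sup|h|$. We set
\[
R(s):=(1+R_T)e^{C_0(T-s)}-1,\qquad R:=R(0).
\]

\begin{lemma}\label{bound}
For any random data, every solution of \eqref{bsde} satisfies $|Y_s|\le R(s)$.
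\end{lemma}

\begin{proof}
Fix $s$ and $i$, and put $\tau_0:=s$, $i_0:=i$. Let $\tau_{n+1}$ be the first time $v\ge\tau_n$ at which $Y^{i_n}$ touches its obstacle, or $T$ if there is none. Let $i_{n+1}$ be the smallest index attaining the maximum in $H_{i_n}$ at that time. On $\{\tau_{n+1}<T\}$,
\[
Y^{i_n}_{\tau_{n+1}}\le Y^{i_{n+1}}_{\tau_{n+1}}-g_{i_ni_{n+1}}(\tau_{n+1}).
\]
If $\tau_n<T$ for all $n$, the pairs $(i_n,i_{n+1})$ which occur infinitely often contain a loop. By continuity this loop costs nothing at time $\lim_n\tau_n$, which is excluded. So there are a.s.\ finitely many switches. Adding the equations over the intervals $(\tau_n,\tau_{n+1}]$, on which we put $\zeta:=Z^{i_n}$, we get
\[
Y^i_s\le R_T+C_0\int_s^T(1+|Y_v|+|\zeta_v|)dv-\int_s^T\zeta_vdB_v .
\]
The same inequality holds for $-Y^i_s$, with $\zeta=-Z^i$. Thus each of $\pm Y^i_s$ is at most $R_T+C_0\E^{\Q}_s\int_s^T(1+|Y_v|)dv$ for some $\Q\in\mathcal Q$. In particular $|Y_s|^2\le C+C\E_s\int_s^T|Y_v|^2dv$. Gronwall's lemma, applied to $s\mapsto\E_{s_0}|Y_s|^2$ on $[s_0,T]$, shows that $Y$ is bounded. Applied next to $s\mapsto\|Y_s\|_\infty$, it gives the claim.
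\end{proof}

The next result is the heart of the paper. Since the obstacles are not contractions, a deviation of $Y$ on a rare event could a priori be amplified by repeated switching. We show that it is not, when $Y$ is otherwise close to a constant.

\begin{proposition}\label{key}
Assume (H1)--(H4). For every $\eps>0$ there is $\delta>0$ with the following property. Let $Y$ be a solution of \eqref{bsde} along any $X^{t,x}$, let $t\le s\le r\le T$ with $r-s\le\delta$, and let $c$ be a bounded $\F_s$-measurable vector. Then
\[
|Y_s-c|\le\eps\quad\text{a.s.\ on }\{\E_s|Y_r-c|\le\delta\}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Limiting deviations.} Suppose that the statement fails for some $\eps$. For each $n$ we find $X^n$, $Y^n$, $c_n$, times with $0\le r_n-s_n\le1/n$, and an event $A_n\in\F_{s_n}$ of positive probability on which
\[
\E_{s_n}|Y^n_{r_n}-c_n|\le1/n\quad\text{and}\quad|Y^n_{s_n}-c_n|>\eps .
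\]
By Lemma \ref{bound}, $|c_n|\le R+1$ on $A_n$. We shrink $A_n$ and pass to a subsequence so that $c_n$ and $g_{ij}(s_n,X^n_{s_n})$ converge, uniformly on $A_n$, to constants $c\in\R^m$ and $\bar g_{ij}$. Every loop has $\bar g$-cost at least $\gamma$.

Let $\Pb_n:=\Pb(\,\cdot\,|A_n)$. We write $o(1)$ for uniformly bounded non-negative random variables, not depending on $s$, which tend to $0$ in $\Pb_n$-probability. For $s\ge s_n$, $\E_s$ is also the conditional expectation under $\Pb_n$. So Doob's inequality gives $\sup_{s\ge s_n}\E_s[o(1)]=o(1)$. We have $|Y^n_{r_n}-c|=o(1)$. Define
\[
\rho_i:=\inf\Big\{\rho\ge0:\ \Pb_n\Big(\sup_{s_n\le s\le r_n}|Y^{n,i}_s-c^i|>\rho\Big)\to0\Big\},\qquad\theta:=\max_i\rho_i .
\]
Then $\eps\le\theta<\infty$, and $|Y^{n,i}_s-c^i|\le\rho_i+o(1)$ on $[s_n,r_n]$.

\textbf{Step 2: Two bounds on the obstacles.} Let $s\in[s_n,r_n]$. By \eqref{X1} and (H2)-(i), replacing $(s,X^n_s)$ with $(s_n,X^n_{s_n})$ or $(r_n,X^n_{r_n})$ changes $g_{ij}$ and $H_{ij}(\cdot,\cdot,y)$, $|y|\le R$, by at most $o(1)$. Since $H_{ij}(r_n,X^n_{r_n},Y^n_{r_n})\le Y^{n,i}_{r_n}$, condition \eqref{lip} gives
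\[
H_{ij}(s,X^n_s,Y^n_s)\le c^i+a\rho_j+L\theta+o(1).
\]
On the other hand, (H2)-(iii) gives
\[
H_{ij}(s,X^n_s,Y^n_s)\le c^j+\rho_j-\bar g_{ij}+o(1).
\]
Put $\beta_i:=\max_{j\ne i}\min\{a\rho_j+L\theta,\ c^j+\rho_j-\bar g_{ij}-c^i\}$ and apply \eqref{sandwich} to $Y^{n,i}$ on $[s_n,r_n]$. At time $\tau$ this process equals either its obstacle or $Y^{n,i}_{r_n}$. Therefore
\[
c^i-o(1)\le Y^{n,i}_s\le c^i+\beta_i^++o(1),\qquad s\in[s_n,r_n],
\]
and so $\rho_i\le\beta_i^+$.

\textbf{Step 3: Conclusion.} By Step 2, for each $i$ with $\rho_i>0$ there is $j\ne i$ such that
\begin{equation}\label{chain}
\rho_i\le a\rho_j+L\theta\qquad\text{and}\qquad c^i+\rho_i\le c^j+\rho_j-\bar g_{ij}.
\end{equation}
Start from $i_0$ with $\rho_{i_0}=\theta$ and follow such pairs as long as $\rho$ is positive. No index is repeated, since summing the second inequality over a loop would give $\gamma\le0$. So after $l$ steps, with $1\le l\le m-1$, we reach an index with $\rho_{i_l}=0$. The first inequality now yields $\theta\le L\theta(1+a+\dots+a^{l-1})\le\Lambda\theta$. This contradicts (H4).
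\end{proof}

\begin{remark}
The treatment of \eqref{chain} is akin to the small-gain arguments used for networks of control systems \cite{DRW}.
\end{remark}

\section{The main result: existence and uniqueness without monotonicity of the obstacles}

We first solve the system on a short interval, whose length depends on the modulus of continuity of the terminal function. As in \cite{HR}, we use a weighted maximum norm. Here the weights vary with $x$, following the switches which are possible near $x$.

\begin{proposition}\label{local}
Assume (H1)--(H4). Let $r\in(0,T]$ and let $\phi:\R^k\to\R^m$ be uniformly continuous, with $|\phi|\le R$ and $\phi^i\ge H_i(r,\cdot,\phi)$ for all $i$. There are $\eta\in(0,r]$ and $\eps_0>0$ such that:

\noindent i) there is a bounded continuous function $u$ on $[r-\eta,r]\times\R^k$, uniformly continuous in $x$, with $u(r,\cdot)=\phi$ and $\T u=u$;

\noindent ii) if $t\in[r-\eta,r]$ and $X=X^{t_0,x_0}$ with $t_0\le t$, then along $X$ the map $\Theta$ has at most one fixed point $Y$ on $[t,r]$ such that $Y_r=\phi(X_r)$ and $|Y_s-\phi(X_s)|\le\eps_0$ for all $s$.
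\end{proposition}

\begin{proof}
\textbf{Step 1: The weights.} Let $\gamma_0:=\gamma/(4m)$. Take a Lipschitz function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\gamma_0]$ and to $0$ on $[2\gamma_0,\infty)$, and set
\[
q_{ij}(x):=\phi^i(x)-\phi^j(x)+g_{ij}(r,x),\qquad\chi_{ij}:=\chi(q_{ij}).
\]
The sum of the $q_{ij}(x)$ over a loop is at least $\gamma$. So for each $x$ the directed graph $\{(i,j):\chi_{ij}(x)>0\}$ has no loop, and its paths have at most $m-1$ edges. By (H4) there is $\kappa>0$ with $\Lambda+\kappa(1+a+\dots+a^{m-1})\le1$. The equations
\[
\lambda_i(x)=\kappa+\max_{j\ne i}\chi_{ij}(x)\big(a\lambda_j(x)+L\big),\qquad i\in\I,
\]
are then solved by $m-1$ iterations starting from $\lambda\equiv\kappa$. It follows that the $\lambda_i$ are uniformly continuous, that $\kappa\le\lambda_i\le1$, and that
\begin{equation}\label{weights}
q_{ij}(x)\le\gamma_0\ \Longrightarrow\ a\lambda_j(x)+L\le\lambda_i(x)-\kappa .
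\end{equation}

Put $\theta:=\min\{1,\gamma_0/4\}$ and $\eps_0:=\kappa\theta$. For $t$ and $X$ as in ii), define
\[
\|\Gamma\|_\lambda:=\max_i\Big\|\sup_{t\le s\le r}|\Gamma^i_s|/\lambda_i(X_s)\Big\|_\infty .
\]
Let $\mathcal B$ be the set of continuous adapted processes on $[t,r]$ with $\Gamma_r=\phi(X_r)$ and $\|\Gamma-\phi(X)\|_\lambda\le\theta$. Below, $o_\eta(1)$ is a deterministic quantity which tends to $0$ with $\eta$, uniformly in $t$, $X$ and $\Gamma$. By \eqref{X1}, if $\psi$ is one of the functions $\phi^i$ or $\lambda_i$, then
\begin{equation}\label{osc}
\E^{\Q}_s\Big[\sup_{s\le v\le r}|\psi(X_v)-\psi(X_s)|\Big]\le o_\eta(1),\qquad s\in[t,r],\ \Q\in\mathcal Q .
\end{equation}

\textbf{Step 2: $\Theta$ maps $\mathcal B$ into itself.} Take $\eta$ so small that replacing a time $s\in[r-\eta,r]$ with $r$ changes $g_{ij}$ and $H_{ij}(\cdot,\cdot,y)$, $|y|\le R+1$, by at most $\eps_0/2$. Let $\Gamma\in\mathcal B$. Evaluating the functions of $x$ at $X_s$, we have
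\begin{equation}\label{cases}
H_{ij}(s,X_s,\Gamma_s)\le
\begin{cases}
\phi^i+\theta(a\lambda_j+L)+\eps_0/2\le\phi^i+\theta\lambda_i-\eps_0/2&\text{if }q_{ij}\le\gamma_0,\\
\phi^j+\theta-g_{ij}(r,\cdot)+\eps_0/2\le\phi^i-2\theta&\text{if }q_{ij}>\gamma_0 .
\end{cases}
\end{equation}
The first line uses \eqref{lip} and \eqref{weights}, and the second uses (H2)-(iii).

By comparison, $Y:=\Theta(\Gamma)$ is bounded by $R+1+C_0(R+2)T$, so Lemma \ref{est} applies to $Y^i$. We have $Y^i_\tau\le(\phi^i+\theta\lambda_i)(X_\tau)-\eps_0/2$, by \eqref{cases} if $\tau<r$, and because $\theta\lambda_i\ge\eps_0$ if $\tau=r$. Then \eqref{sandwich} and \eqref{osc} give
\[
-o_\eta(1)\le Y^i_s-\phi^i(X_s)\le\theta\lambda_i(X_s)-\eps_0/2+o_\eta(1).
\]
Hence $Y\in\mathcal B$ for small $\eta$.

\textbf{Step 3: $\Theta$ is a contraction on $\mathcal B$.} Let also $\bar\Gamma\in\mathcal B$ and $\bar Y:=\Theta(\bar\Gamma)$. On $\{\tau<r\}$ we have $Y^i_\tau=H_{ij}(\tau,X_\tau,\Gamma_\tau)$ for some $j$. Since $Y^i_\tau\ge\phi^i(X_\tau)-\theta$, \eqref{cases} forces $q_{ij}(X_\tau)\le\gamma_0$. As $\bar Y^i_\tau\ge H_{ij}(\tau,X_\tau,\bar\Gamma_\tau)$, we deduce from \eqref{lip} and \eqref{weights} that
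\[
Y^i_\tau-\bar Y^i_\tau\le(\lambda_i(X_\tau)-\kappa)\,\|\Gamma-\bar\Gamma\|_\lambda .
\]
This also holds on $\{\tau=r\}$, where the left side vanishes. By Lemma \ref{est}-ii) and \eqref{osc}, for small $\eta$,
\[
Y^i_s-\bar Y^i_s\le\big(\lambda_i(X_s)-\kappa+o_\eta(1)+C_0\eta\big)\|\Gamma-\bar\Gamma\|_\lambda\le(1-\kappa/2)\lambda_i(X_s)\|\Gamma-\bar\Gamma\|_\lambda .
\]
By symmetry, $\Theta$ is a contraction of ratio $1-\kappa/2$. The processes described in ii) belong to $\mathcal B$, so ii) is proved.

\textbf{Step 4: Proof of i).} Set $u_0(t,x):=\phi(x)$ and $u_{n+1}:=\T u_n$. Steps 2 and 3, applied along each $X^{t,x}$, give $|u_{n+1}-u_n|\le\theta(1-\kappa/2)^n$. So $u_n$ converges uniformly to a bounded continuous function $u$. The process $u(\cdot,X^{t,x})$ is the fixed point of $\Theta$ in $\mathcal B$, whence $\T u=u$.

It remains to check, by induction, that each $u_n$ is uniformly continuous in $x$, uniformly in $t$. Consider the two scalar equations which define $u^i_{n+1}$ along $X^{t,x}$ and $X^{t,x'}$, with obstacles $S,\bar S$ and drivers $F,\bar F$. By Lemma \ref{est}-ii), $u^i_{n+1}(t,x)-u^i_{n+1}(t,x')\le\E^{\Q}[\zeta]$, where
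\[
\zeta:=|\phi(X^{t,x}_r)-\phi(X^{t,x'}_r)|+\sup_s|S_s-\bar S_s|+\int_t^r|F-\bar F|(v,Z_v)dv .
\]
This variable is bounded in $L^2$ by Lemma \ref{est}-i). By \eqref{X2}, (H1), (H2) and the induction hypothesis, it tends to $0$ in probability, uniformly as $|x-x'|/w(x)\to0$. Thus $\E^{\Q}[\zeta]\le C\|\zeta\|_{L^{3/2}}\to0$ uniformly. The opposite difference is handled in the same way.
\end{proof}

The lengths $\eta$ obtained by repeating this construction could be summable. The main point in the next proof is to get past the time where they would accumulate.

\begin{theorem}\label{main}
Assume (H1)--(H4). Then system \eqref{pde} has a unique viscosity solution $u$ in the class of continuous functions of polynomial growth. It is bounded by $R$, and each $u(t,\cdot)$ is uniformly continuous. For every $(t,x)$, the process $u(\cdot,X^{t,x})$ is the unique solution of \eqref{bsde} along $X^{t,x}$.
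\end{theorem}

\begin{proof}
We call $u$ a \emph{regular solution on} $[t_0,T]$ if it is bounded and continuous on $[t_0,T]\times\R^k$, each $u(t,\cdot)$ is uniformly continuous, $u(T,\cdot)=h$ and $\T u=u$. By Lemma \ref{bound}, such a function satisfies $|u|\le R$.

\textbf{Step 1: Uniqueness.} Let $u$ be regular on $[t_0,T]$, let $t\ge t_0$, and let $Y$ be any solution of \eqref{bsde} along $X=X^{t,x}$. Let $r$ be the smallest number in $[t,T]$ such that $Y=u(\cdot,X)$ a.s.\ on $[r,T]$. Suppose that $r>t$, and take $\eta,\eps_0$ from Proposition \ref{local} with $\phi:=u(r,\cdot)$. By \eqref{X1}, $\E_s|\phi(X_r)-\phi(X_s)|\to0$ in $L^\infty$ as $s\uparrow r$. Proposition \ref{key}, with $c=\phi(X_s)$, shows that both $Y_s$ and $u(s,X_s)$ stay within $\eps_0$ of $\phi(X_s)$ on some interval $[r',r]$ with $t\vee(r-\eta)\le r'<r$. By Proposition \ref{local}-ii) they coincide there, a contradiction. Hence $Y=u(\cdot,X)$.

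\textbf{Step 2: Extension.} Let $u$ be regular on $[r,T]$ with $r>0$. Extend it to $[r-\eta,T]$ by Proposition \ref{local}-i), with $\phi=u(r,\cdot)$. For $t\in[r-\eta,r]$, Theorem \ref{scalar} shows that $\Theta(u(\cdot,X^{t,x}))$, computed on $[t,T]$, takes the value $\phi(X^{t,x}_r)$ at time $r$. By uniqueness for scalar RBSDEs it equals $u(\cdot,X^{t,x})$ on $[t,r]$. So the extension is regular.

Let $t^*$ be the infimum of the times $t_0\ge0$ for which a regular solution exists on $[t_0,T]$. Proposition \ref{local} with $\phi=h$ gives $t^*<T$. By Step 1 these solutions define a single function $u$ on $(t^*,T]\times\R^k$.

\textbf{Step 3: Continuity is not lost at $t^*$.} Fix $\eps>0$ and take $\delta$ from Proposition \ref{key}. Let $Y=u(\cdot,X^{t,x})$ with $t>t^*$. By Lemma \ref{est}-i), the finite variation part of $Y$ has bounded expected total variation, and its martingale part is bounded in $L^2$. By the Cauchy--Schwarz inequality, for any times $T\ge r_0>r_1>\dots>r_N\ge t$,
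\begin{equation}\label{scales}
\sum_{n=0}^{N-1}\E|Y_{r_n}-Y_{r_{n+1}}|\le C_2\sqrt N,
\end{equation}
where $C_2$ depends only on $m,R,C_0,T$. We fix $N$ with $C_2/\sqrt N\le\delta/8$.

We now choose the times. Put $r_0:=(t^*+\delta)\wedge T$. Given $r_n>t^*$, the function $u(r_n,\cdot)$ is bounded and uniformly continuous. So by \eqref{X2} there is $r_{n+1}\in(t^*,r_n)$ such that
\begin{equation}\label{forget}
\E\big|u(r_n,X^{t,x}_{r_n})-u(r_n,X^{t',x'}_{r_n})\big|\le\delta/4\quad\text{if }t,t'\in[t^*,r_{n+1}],\ |x-x'|\le(r_{n+1}-t^*)w(x).
\end{equation}
We claim that
\begin{equation}\label{cauchy}
|u(t,x)-u(t',x')|\le2\eps\quad\text{if }t,t'\in(t^*,r_N],\ |x-x'|\le(r_N-t^*)w(x).
\end{equation}
Take such points and let $Y:=u(\cdot,X^{t,x})$. By \eqref{scales} there is $n<N$, depending on $(t,x)$, with $\E|Y_{r_n}-Y_{r_{n+1}}|\le\delta/8$. Set
\[
\zeta:=u\big(r_n,X^{r_{n+1},x}_{r_n}\big),\qquad c:=\E[\zeta].
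\]
By \eqref{forget}, $\E|\zeta-Y_{r_{n+1}}|\le3\delta/8$. Since $\zeta$ is independent of $\F_{r_{n+1}}$, conditioning gives $\E|c-Y_{r_{n+1}}|\le3\delta/8$. Hence $\E|\zeta-c|\le3\delta/4$, and using \eqref{forget} again,
\[
\E\big|u(r_n,X^{t',x'}_{r_n})-c\big|\le\delta .
\]
The variable in this expectation is independent of $\F_{t'}$, and $r_n-t'\le\delta$. Proposition \ref{key} along $X^{t',x'}$ thus gives $|u(t',x')-c|\le\eps$. The same argument, with the same $c$, gives $|u(t,x)-c|\le\eps$. This proves \eqref{cauchy}.

\textbf{Step 4: Conclusion.} By \eqref{cauchy}, $u(t,\cdot)$ converges uniformly as $t\downarrow t^*$, and its limit is uniformly continuous. This extends $u$ continuously to $[t^*,T]\times\R^k$. The function $\T u$ is continuous on this set and equals $u$ for $t>t^*$, so $u$ is regular on $[t^*,T]$. Step 2 then forces $t^*=0$. By \eqref{equiv}, $u$ is a viscosity solution. Any other continuous viscosity solution of polynomial growth yields solutions of \eqref{bsde}, again by \eqref{equiv}, and therefore equals $u$ by Step 1.
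\end{proof}

\begin{remark}
Finding a scale on which a bounded supersolution barely moves is a familiar device in the regularity theory of elliptic systems, see for instance \cite{Caf}. In Step 3 the independence of Brownian increments replaces the Harnack inequality, which is why no ellipticity is needed.
\end{remark}

\section{Sharpness of the assumptions}

We begin with condition (H4).

\begin{proposition}\label{ex1}
Let $m\ge2$ and $a,L\ge0$ with $\Lambda\ge1$. There are data satisfying (H1)--(H3) for which \eqref{pde} and \eqref{bsde} have infinitely many bounded continuous solutions. There are also such data for which \eqref{bsde} has no solution when $t<T$, and \eqref{pde} has no continuous viscosity solution of polynomial growth.
\end{proposition}

\begin{proof}
Decreasing $L$, we may assume that $\Lambda=1$. Then $a+L\ge1$, so $y\mapsto y^j$ satisfies \eqref{lip}. Take $f_i=0$, $h_i\equiv c^i:=2i$ and, for $\mu\in\{0,1\}$ and $i<m$,
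\[
H_{i,i+1}(t,y):=\min\big\{c^i+a(y^{i+1}-c^{i+1})+L(y^1-c^1)+\mu(T-t),\ y^{i+1}-1\big\}.
\]
For the other pairs put $H_{ij}:=y^j-2m$. Then (H1)--(H3) hold with $g_{ij}=1$. When $a=1$, the costs $y^j-H_{ij}$ are $L$-Lipschitz.

Let $\mu=0$. Define $\lambda_m:=0$ and $\lambda_i:=a\lambda_{i+1}+L$, so that $0\le\lambda_i\le\lambda_1=1$. For a smooth non-increasing $\theta:[0,T]\to[0,1]$ with $\theta(T)=0$, set $u^i(t,x):=c^i+\theta(t)\lambda_i$. For $i<m$, $u^i$ equals its obstacle and $-\partial_tu^i\ge0$. The function $u^m$ is constant and lies above its obstacle. So every such $\theta$ gives a solution.

Let $\mu=1$ and suppose that $Y$ solves \eqref{bsde}. Then $Y^m$ is a supermartingale, so $Y^m\ge c^m$. For $s<T$ close enough to $T$, depending on $\omega$, each minimum is given by its first entry. Thus $Y^i_s-c^i>a(Y^{i+1}_s-c^{i+1})+L(Y^1_s-c^1)$ for $i<m$. Combining these inequalities gives
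\[
Y^1_s-c^1>a^{m-1}(Y^m_s-c^m)+\Lambda(Y^1_s-c^1)\ge Y^1_s-c^1,
\]
which is absurd. The assertion on \eqref{pde} follows from \eqref{equiv}.
\end{proof}

In the rest of this section $k=d=1$, $b=0$, $\sigma=1$ and $\alpha=0$. The next example shows the role of the continuity of $h$. It imitates the classical construction of two martingales on a manifold with the same terminal value from two geodesics with the same endpoints, cf.\ \cite{Ken}.

\begin{proposition}\label{ex2}
Let $a+L>1$.

\noindent i) For every $m\ge2$ there are random data for which \eqref{bsde} has a continuum of solutions, although $f_i=0$ and each $H_{ij}$ is an increasing function of $y^j$ alone, with $H_{ij}\le y^j-1$.

\noindent ii) Let $m\ge3$ and $L>0$, and take $f_i=0$. There are obstacles $H_{ij}(y)$ satisfying (H2), and a terminal function with $h_i\ge H_i(h)$ which is constant on $\{x<0\}$ and on $\{x>0\}$, with the following property. A continuum of bounded functions, continuous except at $(T,0)$, solve the equations \eqref{pde} in the viscosity sense for $t<T$ and equal $h(x)$ at $t=T$ for $x\ne0$.
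\end{proposition}

\begin{proof}
Fix $\beta\in(1,a+L)$ and put $q:=(\beta-1)/(\beta+1)$. On $[-1,1]$ define
\[
W(p):=\min\Big\{\frac{1+p}{1-q},\frac{1-p}{1+q}\Big\}.
\]
This function is concave, its only kink is at $-q$, and $W(\pm1)=0$, $W(-q)=1$, $W(q)=1/\beta$. The function $\beta W(-p)-W(p)$ is Lipschitz and vanishes at $-q$, so it is at most $\ell|p+q|$ for some $\ell>0$. For $\theta\in[0,1]$ and $y\in\R$ set
\[
U_\theta(p):=\frac pq+\theta W(p),\qquad G(p,y):=\min\Big\{\frac pq+\beta\Big(y+\frac pq\Big)-\ell|p+q|,\ y-1\Big\}.
\]
At $y=U_\theta(-p)$ the first entry equals $p/q+\theta\beta W(-p)-\ell|p+q|$, which is at most $U_\theta(p)$. For $p=-q$ the two entries are $\theta-1=U_\theta(-q)$ and $\theta/\beta$. Therefore
\begin{equation}\label{contact}
G(p,U_\theta(-p))\le U_\theta(p),\qquad\text{with equality at }p=-q .
\end{equation}

i) Let $p(t,x):=\E[\sgn(x+B_{T-t})]$, so that $\Pi_s:=p(s,B_s)$ is a continuous martingale ending in $\{-1,1\}$. Fix $n\ge1$ and put
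\[
Y^1:=U_\theta(\Pi),\qquad Y^2:=U_\theta(-\Pi),\qquad Y^l:=n\Pi\quad(l\ge3).
\]
Take $H_{12}(s,y):=G(\Pi_s,y^2)$ and $H_{21}(s,y):=G(-\Pi_s,y^1)$. For the other pairs take $H_{ij}:=y^j-2(n+2+1/q)$; these obstacles are never touched. By Tanaka's formula, $Y^1$ is a square integrable martingale minus a non-negative multiple of the local time of $\Pi$ at $-q$. The same holds for $Y^2$ with the local time at $q$. By \eqref{contact}, $Y$ solves \eqref{bsde}. Finally, $Y_T$ does not depend on $\theta$, whereas $Y^1_0=\theta W(0)$ does.

ii) In $H_{12}$ and $H_{21}$, replace $\Pi_s$ with the projection of $y^3/n$ on $[-1,1]$. The increments of these obstacles are then at most $\beta|\Delta y^j|+(C/n)|\Delta y|$. So \eqref{lip} holds once $C/n\le\min\{L,a+L-\beta\}$. With $p=p(t,x)$, let
\[
u_\theta:=\big(U_\theta(p),U_\theta(-p),np,\dots,np\big).
\]
Each of the first two components is a minimum of two solutions of the backward heat equation, hence a supersolution. By \eqref{contact} it lies above its obstacle, and it solves the heat equation near every point where it does not touch the obstacle. The other components solve the heat equation and stay above their obstacles. This proves ii).
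\end{proof}

\begin{remark}
Take $a=1$ and $0<L<1/(m-1)$ in ii). The terminal functions $u_\theta(T-\eps,\cdot)$ are Lipschitz, and the solution given by Theorem \ref{main} is $u_\theta(t-\eps,x)$, where $p$ is defined for negative times by the same Gaussian formula. For $\theta=0$ and $\theta=1$, the difference of the terminal values along $B$ tends to $0$ in $L^2$ as $\eps\to0$. Yet the two solutions differ by $W(0)>0$ at $(0,0)$. So the $L^2$ stability which holds for the usual obstacles is false under (H1)--(H4).
\end{remark}

Our last example concerns the constant $\gamma$.

\begin{proposition}\label{ex3}
Let $m=2$, $L=0$ and $a>1$. There are data with increasing obstacles which satisfy (H1)--(H4), except that $g_{12}=g_{21}$ is only positive at each point, and for which \eqref{pde} has two bounded classical solutions.
\end{proposition}

\begin{proof}
Write $\mathcal D:=-\partial_t-\frac12\partial^2_{xx}$. Choose disjoint non-degenerate compact intervals $J_n\subset(0,T)$ which converge to $T$, and let $\mathcal R_n:=J_n\times[n,n+1]$. Take smooth functions $\varphi_n\not\equiv0$ and $\zeta_n$, supported in $\mathcal R_n$, with $0\le\varphi_n\le2^{-n}$ and $\zeta_n=1$ on the support of $\varphi_n$. The function
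\[
\psi(t,x):=\E\int_t^T\sum_n\varphi_n(s,X^{t,x}_s)\,ds
\]
is continuous, vanishes at $t=T$, and tends to $0$ as $|x|\to\infty$. For $t<T$ it is smooth and positive, and $\mathcal D\psi=\sum_n\varphi_n$.

Let $\chi_1,\chi_2\ge0$ be smooth $2\pi$-periodic functions of mean one, supported in $\{\sin\ge\frac12\}$ and $\{\sin\le-\frac12\}$ respectively. Let $\Psi_i$ be a primitive of $\chi_i-1$, which is periodic. For frequencies $N_n$ to be chosen, set
\[
u^i:=\psi+(-1)^i\sum_n\frac{\zeta_n\sin(N_nt)}{N_n^2},\qquad\tilde u^i:=\sum_n\frac{\varphi_n\Psi_i(N_nt)}{N_n},\qquad\nu_i:=\sum_n\varphi_n\chi_i(N_nt),
\]
and $e_i:=\mathcal Du^i-\mathcal D\tilde u^i-\nu_i$. The functions $u^i-\psi$, $\tilde u^i$, $\mathcal Du^i-\mathcal D\psi$ and $e_i$ vanish outside the rectangles. On $\mathcal R_n$ they tend to $0$ uniformly as $N_n\to\infty$, while $\min_{\mathcal R_n}\psi>0$. We can thus choose $N_n$ so that they are at most $1/n$ in absolute value on $\mathcal R_n$, and so that everywhere
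\begin{equation}\label{ratio}
|e_i|\le u^i-\tilde u^i\le a(u^j-\tilde u^j),\qquad\{i,j\}=\{1,2\}.
\end{equation}
Let $g(x)>0$ be continuous and vanish at infinity, with $g\le N_n^{-2}$ on $[n,n+1]$. Take $h=0$ and
\[
f_i:=\mathcal D\tilde u^i+\sgn(e_i)\min\{|e_i|,|y^i-\tilde u^i|\},\qquad H_{ij}:=\min\{u^i+a(y^j-u^j),\ y^j-g(x)\}.
\]
These are Lipschitz expressions in $y$ and in continuous functions of $(t,x)$ which vanish at infinity. Hence they have the required regularity.

We have $\mathcal D\tilde u^i=f_i(\cdot,\tilde u)$, and $\tilde u^i\ge H_{ij}(\cdot,\tilde u)$ by \eqref{ratio}. So $\tilde u$ is a solution. Next, $u^i\ge H_{ij}(\cdot,u)$, and $\mathcal Du^i-f_i(\cdot,u)=\nu_i\ge0$ by \eqref{ratio}. At a point of $\mathcal R_n$ where $\nu_i>0$ we have $u^j-u^i\ge N_n^{-2}\ge g$, hence $u^i=H_{ij}(\cdot,u)$. So $u$ is a second solution.
\end{proof}

\section{The non-Markovian system}

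For quadratic systems of BSDEs, continuous Markovian data are known to behave better than general ones; compare \cite{FdR} and \cite{XZ}. For our system the gap can be described exactly. Recall that $a+L\ge1$.

\begin{theorem}\label{nonmarkov}
Let $m\ge2$. If $a+L=1$ and $a>0$, then \eqref{bsde} has a unique solution for all random data such that $H_{ij}(s,y)\le y^j-\gamma$ for some $\gamma>0$. For every other pair with $a+L\ge1$, there are such data for which it has infinitely many solutions.
\end{theorem}

\begin{proof}
The second assertion follows from Proposition \ref{ex2}-i), using one coordinate of $B$, when $a+L>1$, and from Proposition \ref{ex1} when $(a,L)=(0,1)$. Let $a+L=1$ and $a>0$. Consider an interval $[t,r]$ of length at most $\eta$, and an $\F_r$-measurable $\xi$ with $|\xi|\le R(r)$ and $\xi^i\ge H_i(r,\xi)$. Let $\mathcal C$ be the set of continuous adapted processes on $[t,r]$ with $\Gamma_r=\xi$ and $|\Gamma_s|\le R(s)$. By Lemma \ref{bound} and concatenation, it suffices to show that $\Theta$ has exactly one fixed point in $\mathcal C$, for some $\eta>0$ depending only on $a,\gamma,R,C_0,T$.

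\textbf{Step 1: Approximate fixed points.} The set $\mathcal C$ is closed, bounded and convex, and it contains $\Gamma^0_s:=\E_s[\xi]$. Since $R'(s)=-C_0(1+R(s))$ and $H_i(s,y)\le|y|$, the comparison theorem gives $\Theta(\mathcal C)\subset\mathcal C$. By Lemma \ref{est}-ii) and the identity $e^{-C_0\tau}+\int_s^\tau C_0e^{-C_0v}dv=e^{-C_0s}$, the map $\Theta$ is non-expansive for the norm $\sup_se^{C_0s}\|\Gamma_s\|_\infty$. The fixed points $\Gamma^n$ of the contractions $(1-\frac1n)\Theta+\frac1n\Gamma^0$ therefore satisfy $\|\Theta(\Gamma^n)-\Gamma^n\|_\infty\to0$.

Let now $\Gamma,\bar\Gamma\in\mathcal C$, $Y:=\Theta(\Gamma)$, $\bar Y:=\Theta(\bar\Gamma)$, and
\[
M:=\|Y-\bar Y\|_\infty,\qquad\eps:=\|Y-\Gamma\|_\infty+\|\bar Y-\bar\Gamma\|_\infty .
\]
We shall prove that $M\le C\eps$ whenever $\eps\le\gamma/2$. This gives uniqueness. It also shows that $\Theta(\Gamma^n)$ is a Cauchy sequence, whose limit is a fixed point.

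\textbf{Step 2: One switching strategy for both processes.} Put $V^i:=Y^i\vee\bar Y^i$ and $D^i:=|Y^i-\bar Y^i|$. Start at a time $s$ in a mode $i_0$. While in mode $i$, wait until $V^i=H_i(\cdot,\Gamma)\vee H_i(\cdot,\bar\Gamma)$. If this happens before $r$, switch to the smallest $j$ such that $V^i=H_{ij}(\cdot,\Gamma)\vee H_{ij}(\cdot,\bar\Gamma)$. Suppose for instance that $V^i=H_{ij}(\cdot,\Gamma)$ at that time. Then $Y^i=H_{ij}(\cdot,\Gamma)\ge\bar Y^i\ge H_{ij}(\cdot,\bar\Gamma)$, so $D^i\le aD^j+LM+\eps$. Hence at every switch
\begin{equation}\label{switch}
V^j\ge V^i+\gamma/2\qquad\text{and}\qquad a(M-D^j)\le M-D^i+\eps .
\end{equation}
As in Lemma \ref{bound}, the first inequality shows that the number $N$ of switches is a.s.\ finite.

While we wait in mode $i$, $dK^i$ charges only $\{Y^i<\bar Y^i\}$ and $d\bar K^i$ charges only $\{\bar Y^i<Y^i\}$. Let $V$ and $D$ denote the processes of the current mode. By Tanaka's formula there are $\zeta,\zeta'\in\mathcal H^2$ such that, between switches,
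\[
dD\ge-C_0(M+\eps+|\zeta|)dv+\zeta dB,\qquad dV\ge-C_0(1+R+|\zeta'|)dv+\zeta'dB .
\]
Choose $\Q\in\mathcal Q$, with Brownian motion $B^{\Q}$, such that $\zeta dB-C_0|\zeta|dv=\zeta dB^{\Q}$. Between switches,
\[
de^V\ge e^V\big(\tfrac12|\zeta'|^2-C_0(1+R+2|\zeta'|)\big)dv+e^V\zeta'dB^{\Q}\ge-C\,dv+e^V\zeta'dB^{\Q}.
\]
The process $e^V$ is bounded by $e^R$, and it increases by at least $e^{-R}\gamma/2$ at each switch. Therefore $\E^{\Q}_s[N]\le N_0$, where $N_0$ depends only on $\gamma,R,C_0,T$.

\textbf{Step 3: Conclusion.} Let $N_v$ be the number of switches made up to time $v$. The process $a^{N_v}(M-D_v)$ equals $M-D^{i_0}_s$ before any switch is made at time $s$, and it ends at $a^NM$. Between switches it is a $\Q$-supermartingale up to a drift of at most $C_0(M+\eps)$. By \eqref{switch}, each switch increases it by at most $\eps$. Jensen's inequality then gives
\[
a^{N_0}M\le\E^{\Q}_s[a^N]\,M\le M-D^{i_0}_s+C_0\eta(M+\eps)+N_0\eps .
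\]
Taking the essential supremum of $D^{i_0}_s$ over $\omega$, $s$ and $i_0$, we obtain $(a^{N_0}-C_0\eta)M\le(N_0+C_0\eta)\eps$. It remains to choose $\eta$ with $C_0\eta\le a^{N_0}/2$.
\end{proof}

\end{document}
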